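# The Price of Grouping in Cardinality Constraint Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that tying features into groups makes cardinality constraint logistic regression harder by a factor polynomial in the group size, even when the relevant groups are drawn at random. The data consist of $M$ groups of $T$ features with arbitrary correlations. A hidden set of $r$ groups is drawn uniformly, and an algorithm has to match its loss with few groups. We reduce worst-case NP-hard problems to this average-case task. Unless NP $\subseteq$ BPP, a polynomial-time algorithm needs $\Omega(r(T/\log T)^{1/3})$ groups even to beat chance. For a sufficiently large constant $T$, it has to keep 99% of all groups although a random 1% classify almost perfectly. Conversely, for every $\gamma>0$ we give a polynomial-time algorithm that matches the loss of the hidden set with $r(\sqrt T+r^\gamma)$ groups, up to polylogarithmic factors, provided the competing scores have bounded mean square. For large groups and quasi-polynomial time, the price of grouping thus lies between $T^{1/3-o(1)}$ and $T^{1/2+o(1)}$.

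## 1. Introduction

A classifier of image sequences is easier to relate to anatomy if it relies on a few regions and uses the same regions at every time point. Zhang, Kwon and Pohl (2017) enforce this by bundling the $T$ measurements of each region into a group and fitting a logistic model with at most $r$ groups. They avoid convex relaxations because medical data rarely satisfy the restricted isometry property. Instead, they carry the Penalty Decomposition method of Lu and Zhang (2013) from $T=1$ to $T>1$ and give conditions under which it reaches a local minimum. This leaves two questions open. Can a classifier as good as the relevant regions be computed without assumptions on the features? And does the step from $T=1$ to $T>1$ change the answer?

In the worst case, sparse regression is already hard to approximate for $T=1$ (Natarajan, 1995; Foster et al., 2015; see also Lin et al., 2026). These proofs hide the solution of a hard problem in the location of the support, so they do not address typical supports. Random supports are known to help if the features are incoherent (Candès and Plan, 2009; Bajwa et al., 2015). The closest work to ours is that of Chandrasekaran, Meka and Stavropoulos (2025), who removed incoherence for linear regression with $T=1$. They predict in polynomial time from about $r^4\log M$ samples, up to a doubly logarithmic dependence on the condition number. Their method sets aside about $r^2$ columns, which they show to be necessary for their type of preconditioner. Since grouping is statistically beneficial (Huang and Zhang, 2010), one might expect random supports to make the selection of groups easy as well.

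We prove that they do not. We encode an NP-hard instance in a data set whose good support is *exactly uniform and independent of the features*. It follows that no efficient method, whether it relaxes the constraint or not, can get by with fewer than about $rT^{1/3}$ groups. For large constant $T$, no efficient method can even discard a fixed small fraction of the groups. To our knowledge, these are the first NP-hardness results for sparse regression with a uniformly random support. We also show that a polynomial in $T$ is essentially the whole price: about $r\sqrt T$ groups suffice for every feature matrix, with no dependence on a condition number.

Both proofs build on known tools. The reduction combines the random self-reducibility of linear equations (as in Regev, 2009), secret sharing (Ito et al., 1987), and degree reduction by sampling (Trevisan, 2001). The algorithm follows Chandrasekaran et al. (2025) in setting aside columns chosen without the labels, and then applies the Frank–Wolfe method. Its analysis truncates the spectra of the Hoeffding (1948) components of a random projector. We bound the remainder through flattenings of a matrix kernel, an idea from the theory of matrix chaos (Haagerup and Pisier, 1993; Bandeira et al., 2025).

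Section 2 describes the model and the algorithm. Section 3 constructs the hard data sets, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Solving Group Logistic Regression on Random Supports

We first define what it means to solve the problem on a random support. We then present the algorithm and its guarantee.

### 2.1. The Model

There are $N\ge2$ subjects with labels $b_s\in\{-1,1\}$ and features $Z^s\in\mathbb R^{M\times T}$. We write $Z$ for the whole array. A classifier $(v,W)\in\mathbb R\times\mathbb R^{M\times T}$ *uses* the groups indexed by the nonzero rows of $W$. Its scores and its loss are

$$y_s=v+\mathrm{Tr}(W^\top Z^s),\qquad l(y)=\frac1N\sum_{s=1}^N\log\big(1+e^{-b_sy_s}\big).$$

Its training error is the fraction of subjects with $b_sy_s\le0$. Chance level is loss $\log2$ and error $1/2$.

For $J\subseteq[M]$, let $V_J\subseteq\mathbb R^N$ be the space of score vectors of classifiers using only groups in $J$. Let $P_J$ be the orthogonal projector onto $V_J$. Given a *radius* $B\ge1$, define

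$$\mathrm{opt}_B(S):=\min\{l(y):y\in V_S,\ \|y\|\le B\sqrt N\}.$$

The radius bounds the root mean square of the scores. The weights themselves may be arbitrarily large.

A randomized algorithm with input $(Z,r,b)$ is a *solver* with budget $k$, tolerance $\epsilon$, radius $B$ and success probability $\pi$ if the following holds for every $Z$ and every rule $S\mapsto b(S)$. When $S$ is a uniform $r$-subset of $[M]$ and $b=b(S)$, the algorithm returns, with probability at least $\pi$, a classifier that uses at most $k$ groups and has loss at most $\mathrm{opt}_B(S)+\epsilon$. The algorithm does not see $S$. We call $k/r$ its *price*.

### 2.2. Approximating the Solution with a Random Pool of Groups

Fix an integer $c\ge1$ and $\epsilon,\delta\in(0,1)$. Set

$$p=\lceil\log N\rceil,\quad L=\Big\lceil\frac{160\,cB(8pc)^c}{\epsilon\delta}\Big\rceil,\quad \lambda=\big\lceil\max\{\sqrt T,(rT)^{1/c}\}\big\rceil,\quad n=16\,cr\lambda L^8.\tag{1}$$

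**Step 1 - Draw a pool.** Draw $nL^2$ groups independently and uniformly, and let $I$ be the set of groups drawn. If $r>M/2$, take $I=[M]$ instead.

**Step 2 - Define a convex search space.** Let

$$\mathcal A:=\bigcup_{|J|\le c}\{y\in V_{I\cup J}:\|y\|\le1\},\qquad \mathcal K:=BL\sqrt{r\lambda N}\;\mathrm{conv}\,\mathcal A.\tag{2}$$

**Step 3 - Minimize the loss.** Starting at zero, run $\lceil8B^2L^2r\lambda/\epsilon\rceil$ Frank–Wolfe steps for $l$ on $\mathcal K$. At an iterate with gradient $g$, step $t=0,1,\dots$ finds the set $J$ with $|J|\le c$ that maximizes $\|P_{I\cup J}g\|$. It then moves a fraction $2/(t+2)$ of the way to the point of norm $BL\sqrt{r\lambda N}$ in direction $-P_{I\cup J}g$ (or to zero if this direction vanishes). The weights are recovered from the final scores by solving a linear system on the selected groups.

### 2.3. Approximation Properties of the Algorithm

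Theorem A.4 shows that this algorithm is a solver with success probability $1-\delta$, running time $M^c\,\mathrm{poly}(N,M,T,L)$, and price at most

$$\lambda L^{11}.\tag{3}$$

Let $B,\epsilon,\delta$ be fixed. A large constant $c$ gives price $(\sqrt T+r^\gamma)(\log N)^{O_\gamma(1)}$ in polynomial time. The choice $c=\lceil\sqrt{\log(NMT)}\rceil$ gives quasi-polynomial time and price

$$\sqrt T\cdot\exp\big((\log NMT)^{1/2+o(1)}\big).\tag{4}$$

The square root comes from a balance. Nearly dependent features can cancel and create directions in $V_S$ that no single group reveals. After about $\lambda r$ random groups are pooled, only about $rT/\lambda$ small subsets of $S$ still create such directions. Lemma A.3 shows that all other subsets together contribute little in operator norm. The total cost $\lambda r+rT/\lambda$ is smallest at $\lambda=\sqrt T$.

## 3. Testing Solvers on Hard Data Sets

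We now turn systems of linear constraints into classification problems. The letters $n$ and $c$ are reused with new meanings.

### 3.1. Setup

**Linear systems.** Fix finite abelian groups $G,H$, an arity $a\ge2$, and a subgroup $\Gamma\le H^a$. A *constraint* $e$ consists of variables $u_1,\dots,u_a\in[n]$, homomorphisms $h_1,\dots,h_a:G\to H$, and a coset $z_e$ of $\Gamma$. An assignment $x\in G^n$ satisfies $e$ if

$$h_e(x):=(h_i(x_{u_i}))_{i\le a}\in z_e .$$

A *linear system* is a distribution over constraints. Its *value* is the largest probability with which one assignment satisfies a random constraint. A selection $\Omega\subseteq[n]\times G$ *covers* $e$ if there are $(u_i,g_i)\in\Omega$, $i\le a$, with $(h_i(g_i))_i\in z_e$.

The *weight* of a variable is its expected number of occurrences in a random constraint, divided by $a$. Throughout, $0<\epsilon\le1/5$ is fixed and $\eta=\epsilon/6$. The system is *balanced* if all weights are at most $(1+\eta)/n$.

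**Sharing the labels.** Lemma A.5 provides a table with a column of signs $\chi_z$ for each coset $z$, and integer columns $\varphi_{t,i}$ for $t\in H^a$ and $i\le a$, such that

$$\varphi_{t,1}+\dots+\varphi_{t,a}=\chi_{t+\Gamma}.\tag{5}$$

A classifier that lacks at least one summand for each $t\in z$ cannot predict $\chi_z$.

**Defining the data.** Let $\mathcal E$ be a list of constraints. The subjects are the pairs of a constraint $e\in\mathcal E$ and a row of the table. The groups are the pairs $(u,g)\in[n]\times G$, so $M=n|G|$.

Group $(u,g)$ has one feature for each $e\in\mathcal E$, each position $i$ of $e$ with $u_i=u$, and each $t\in H^a$ with $t_i=h_i(g)$. This feature equals $\varphi_{t,i}$ on the subjects of $e$ and zero elsewhere. Groups are padded to size $T$ with zero features.

Finally, draw a uniform shift $\sigma\in G^n$ and label the subjects of $e$ by the column

$$\chi_{z_e+h_e(\sigma)}.\tag{6}$$

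The features do not depend on $\sigma$. The shift therefore moves a good assignment to a uniformly random position without changing the feature matrix.

### 3.2. Results

A randomized map from instances of a promise problem to data $(Z,r,b)$ is a *reduction with budget $k$* if it has two properties.

**(Y)** On a yes-instance, its output can be coupled with a uniform $r$-set $S$, independent of $Z$, such that $\mathrm{opt}_B(S)\le\epsilon$ with probability $1-o(1)$. Here $B=\log(6/\epsilon)$.

**(N)** On a no-instance, with probability $1-o(1)$, every classifier using at most $k$ groups has loss at least $\log2-\epsilon$ and training error at least $1/2-\epsilon$. No bound on its weights or scores is assumed.

Such a reduction lets any solver with budget $k$, tolerance $\epsilon$, radius at least $B$ and constant success probability $\pi>0$ decide the promise problem. Indeed, given $Z$, the labels in (Y) follow a mixture of rules $b(S)$. The solver thus reaches loss at most $2\epsilon<\log2-\epsilon$ with probability at least $\pi-o(1)$ on yes-instances, and with probability $o(1)$ on no-instances. This has three consequences.

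1. For every large constant $T$, polynomial-time solvers have price $\Omega_\epsilon((T/\log T)^{1/3})$ unless NP $\subseteq$ BPP (Theorem A.7a).
2. On inputs with $\log T\ge(\log NMT)^{2/3}$, the same bound holds for quasi-polynomial solvers unless NP has randomized quasi-polynomial algorithms (Theorem A.7b). By Eq. (4), price $T^{1/2+o(1)}$ is attained on these inputs.
3. For some constant $T=T(\epsilon)$, even the budget $(1-\epsilon)M$ is insufficient for polynomial-time solvers on inputs with $r\le\epsilon M$, unless NP $\subseteq$ BPP (Theorem A.8).

## 4. Conclusion

We showed that passing from single features to groups changes the complexity of cardinality constraint logistic regression on typical supports. The obstacle applies to every efficient algorithm, including polynomially many iterations of Penalty Decomposition. Conversely, a moderately larger budget removes the need for any assumption on the features.

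We did not determine the exact exponent between $1/3$ and $1/2$. The lower bounds concern classifiers that select few groups, and they do not restrict dense predictors. The upper bound competes with scores of bounded mean square, and its constants are far from practical.

## Appendix A

Lemmas A.1–A.3 use the parameters of Eq. (1), together with

$$r'=4r,\qquad m=r'\lambda L^8=\frac n{4c},\qquad \kappa=2(2pc)^c .$$

All random group indices are independent and uniform on $[M]$. For matrices, $\|\cdot\|$ is the operator norm.

A *kernel* is a map $g:[M]^d\to\mathbb R^{N\times N}$. A *split* is a partition of $[d]$ into four possibly empty sets $F,R,C,A$ of fixed, row, column and averaged positions. Its *order* is $w=(|R|+|C|)/2+|A|$. The norm of $g$ for this split is

$$\max_{j_F}\ \sup_{\alpha,\beta}\ \big|\mathbb E_{j_R,j_C,j_A}\langle\alpha(j_R),\,g(j)\beta(j_C)\rangle\big|,$$

where $\alpha,\beta$ are $\mathbb R^N$-valued functions with $\mathbb E\|\alpha\|^2,\mathbb E\|\beta\|^2\le1$. For the split of order zero, this is $\max_j\|g(j)\|$. Given random $j_1,\dots,j_{r'}$, put

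$$U(g)=\sum_{J\subseteq[r'],\,|J|=d}g(j_J).$$

### Lemma A.1

*Let $1\le d\le c$. If $g$ has norm at most $\zeta\,(r')^{-w}$ for every split, then $\mathbb E\|U(g)\|^2\le\kappa^2\zeta^2$.*

**Proof.** Expand $\mathbb E\,\mathrm{Tr}(UU^\top)^p$ as a sum over tuples $(J_1,\dots,J_{2p})$. Fix a tuple with $v$ distinct indices and a coordinate vector $x$. Let $g_q$ be the $q$-th factor, that is, $g(j_{J_q})$ or its transpose.

Set $\beta_{2p+1}=x$, and let $\beta_q$ be the conditional expectation of $g_q\beta_{q+1}$ given the variables indexed by $J_1\cup\dots\cup J_{q-1}$. Then $\langle x,\beta_1\rangle=\mathbb E\langle x,g_1\cdots g_{2p}x\rangle$.

Split $J_q$ according to where else its indices occur: both earlier and later ($F$), only earlier ($R$), only later ($C$), or nowhere ($A$). Fix the variables in $F$ and those outside $J_q$. Then $\beta_{q+1}$ is a function of $j_C$, and $\beta_q$ is the function of $j_R$ obtained by averaging $g_q\beta_{q+1}$ over $j_C,j_A$. Transposition only exchanges $R$ and $C$. Hence

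$$\|\beta_q\|_{L^2}\le\zeta\,(r')^{-w_q}\|\beta_{q+1}\|_{L^2}.$$

Each index either is averaged once, or is a row index once and a column index once. Thus $\sum_qw_q=v$, and the tuple contributes at most $N\zeta^{2p}(r')^{-v}$ to the trace.

There are at most $(2pd)^{2pd}$ patterns of equalities among the $2pd$ positions. A pattern with $v$ classes is realized by at most $(r')^v$ tuples. Therefore

$$\mathbb E\|U\|^2\le\big(N\zeta^{2p}(2pd)^{2pd}\big)^{1/p}\le\kappa^2\zeta^2.\qquad\blacksquare$$

Write $P(\cdot)$ for the projector belonging to the set of groups listed in its argument. For a fixed list $z$ and $n'\ge d$, define

$$f_d^{z,n'}(j_1,\dots,j_d)=\sum_{D\subseteq[d]}(-1)^{d-|D|}\;\mathbb E_i\,P\big(z,\,j_D,\,i_{[n']\setminus D}\big).\tag{A.1}$$

These are the Hoeffding kernels of the symmetric function $P(z,i_1,\dots,i_{n'})$. Their values are symmetric matrices of norm at most $2^d$, and they have mean zero in each variable. Let $f_d=f_d^{\emptyset,n}$. Let $Q_d(j)$ be the spectral projector of $f_d(j)$ onto the eigenvalues of modulus at least $1/L$.

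### Lemma A.2

*For $1\le d\le c$, every list $z$, and $n'\ge cm$,*

$$\mathbb E\|U(f_d-f_dQ_d)\|^2\le\frac{\kappa^2}{L^2},\qquad\mathbb E\|U(Q_d)\|^2\le\kappa^2,\qquad\mathbb E\|U(f_d^{z,n'}Q_d)\|^2\le4^c\kappa^2 .$$

**Proof.** We first show that $f=f_d^{z,n'}$ has norm at most $2^dm^{-w}$ for every split. If $A\neq\emptyset$, the norm is zero. Otherwise we may center $\alpha$ and $\beta$ in each of their variables, which preserves the pairing and does not increase their norms.

Fix $j_F$ and take the alternating sum in Eq. (A.1) over the positions in $F$ only, without averaging the other $n'-|F|$ variables. This gives a symmetric function $\Psi$ of those variables, with $\|\Psi\|\le2^d$. Because $\alpha$ and $\beta$ are centered, the pairing equals $\mathbb E\langle\alpha(i_R),\Psi\beta(i_C)\rangle$.

Assign disjoint blocks of $m$ variables to the positions in $R\cup C$. Let $\bar\alpha$ be the sum of $\alpha$ over all choices of one variable from each block of $R$, and define $\bar\beta$ likewise. Orthogonality gives $\mathbb E\|\bar\alpha\|^2\le m^{|R|}$ and $\mathbb E\|\bar\beta\|^2\le m^{|C|}$. By symmetry, $\mathbb E\langle\bar\alpha,\Psi\bar\beta\rangle$ is $m^{|R|+|C|}$ times the pairing. Cauchy–Schwarz proves the claim.

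Apply the claim to splits with $C=A=\emptyset$, and use $Q_d\preceq L^2f_d^2$. For every $D\subseteq[d]$ and all values of the other variables, this gives

$$\|\mathbb E_{j_D}f^2\|\le4^dm^{-|D|},\qquad\|\mathbb E_{j_D}Q_d\|\le4^dL^2m^{-|D|}.$$

Let $g$ be $f$ or $Q_d$. For any split,

$$|\mathbb E\langle\alpha,gQ_d\beta\rangle|\le\big(\mathbb E\|g\alpha\|^2\big)^{1/2}\big(\mathbb E\|Q_d\beta\|^2\big)^{1/2}\le4^dL^2m^{-w},$$

where we first average over $C\cup A$ in the first factor and over $R\cup A$ in the second.

If $w>0$, then $m^{-w}\le L^{-4}(r')^{-w}$. Since $L\ge2\cdot4^c$, all three kernels in the statement have norm at most $L^{-1}(r')^{-w}$ for such splits. For $w=0$, their norms are at most $1/L$, $1$ and $2^c$, respectively. Lemma A.1 completes the proof. $\blacksquare$

### Lemma A.3

*Let $y$ be a function of $j_1,\dots,j_{r'}$ with $y\in V_{\{j_1,\dots,j_{r'}\}}$ and $\|y\|\le1$. With probability at least $1-\delta/2$ over these indices and the pool, $y$ is within distance $\epsilon/(2B)$ of $L\sqrt{r\lambda}\;\mathrm{conv}\,\mathcal A$.*

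**Proof.** *Expanding $y$.* Every projector $P(j_1,\dots,j_{r'},i_{r'+1},\dots,i_n)$ fixes $y$. Averaging over $i$ and applying Möbius inversion to Eq. (A.1) gives

$$y=\sum_{J\subseteq[r']}f_{|J|}(j_J)\,y .$$

Hoeffding components are orthogonal for the expected Frobenius inner product. Hence

$$\sum_d\binom nd\mathbb E\|f_d\|_F^2=\mathbb E\|P(i_1,\dots,i_n)\|_F^2\le2nT .$$

Since $\binom{r'}d\le(r'/n)^d\binom nd$, we obtain for every $q\ge1$

$$\sum_{d>q}\binom{r'}d\mathbb E\|f_d\|_F^2\le2r'T\Big(\frac{r'}n\Big)^q\le\frac{8rT}{\lambda^qL^8}.\tag{A.2}$$

For $q=c$, the right side is at most $L^{-2}$. Together with Lemma A.2, this yields

$$\mathbb E\Big\|y-f_0y-\sum_{d=1}^cU(f_dQ_d)y\Big\|\le\frac{c\kappa+1}L.\tag{A.3}$$

Let $\nu$ count the sets $J\subseteq[r']$ with $1\le|J|\le c$ and $Q_{|J|}(j_J)\ne0$. Each of them has $\|f_{|J|}(j_J)\|_F\ge1/L$. Counting the singletons separately, and using Eq. (A.2) with $q=1$ and $T\le\lambda^2$, we get

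$$\mathbb E\nu\le4r+\frac{8rT}{\lambda L^6}\le5r\lambda.\tag{A.4}$$

*Replacing expectations by averages over the pool.* For $i\in[M]^n$, let

$$u_0(i)=P(i)y,\qquad u_d(i)=U\big(f_d^{(i_{d+1},\dots,i_n),\,d}\,Q_d\big)y\quad(1\le d\le c).$$

Their means over $i$ are the terms subtracted from $y$ in Eq. (A.3). Arrange the draws of Step 1 in $n$ rows of length $L^2$. Let $\bar u_d$ be the average of $u_d$ over all choices of one entry per row.

Condition on $j_1,\dots,j_{r'}$, and let $u_d=\sum_{D\subseteq[n]}u_{d,D}$ be the Hoeffding decomposition in $i$. Averaging over the rows keeps the components orthogonal and multiplies the mean square of component $D$ by $L^{-2|D|}$. If $X$ is a uniformly random subset of $[n]$, then

$$\mathbb E\|\bar u_d-\mathbb E_iu_d\|^2\le\frac2{L^2}\sum_D2^{-|D|}\,\mathbb E\|u_{d,D}\|^2=\frac2{L^2}\,\mathbb E\big\|\mathbb E[u_d\mid i_X]\big\|^2.\tag{A.5}$$

For $d=0$, this is at most $2/L^2$. For $d\ge1$ and $X'=X\setminus[d]$,

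$$\mathbb E[u_d\mid i_X]=U\big(f_d^{\,i_{X'},\,n-|X'|}Q_d\big)y .$$

Now average over $j_1,\dots,j_{r'}$. If $|X|\le3n/4$, then $n-|X'|\ge cm$, and Lemma A.2 bounds the mean square by $4^c\kappa^2$. The other case has probability at most $e^{-n/8}$ and contributes at most $e^{-n/8}(2r')^{2c}\le1$. Hence $\mathbb E\|\bar u_d-\mathbb E_iu_d\|\le2^{c+1}\kappa/L$ for all $d$. With Eq. (A.3), the vector $\bar y=\sum_{d=0}^c\bar u_d$ satisfies

$$\mathbb E\|y-\bar y\|\le\frac{5c2^c\kappa}L\le\frac{\epsilon\delta}{16B}.\tag{A.6}$$

*Bounding the coefficients.* If the list $z$ comes from the pool, Eq. (A.1) shows that $f_d^{z,d}(j)x\in2^d\|x\|\,\mathrm{conv}\,\mathcal A$ for every $x$. Therefore $\bar y\in\varrho\,\mathrm{conv}\,\mathcal A$, where

$$\varrho=1+2^c\sum_{1\le|J|\le c}\|Q_{|J|}(j_J)y\|\le1+2^c\Big(\nu\sum_{d=1}^c\|U(Q_d)\|\Big)^{1/2}.$$

By Eq. (A.4) and Lemma A.2,

$$\mathbb E\varrho\le1+2^c\sqrt{5r\lambda c\kappa}\le\frac\delta{20}L\sqrt{r\lambda}.$$

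Markov's inequality, applied to this bound and to Eq. (A.6), proves the lemma. $\blacksquare$

### Theorem A.4

*The algorithm of Section 2.2 is a solver with budget $r\lambda L^{11}$, tolerance $\epsilon$, radius $B$ and success probability $1-\delta$. It runs in time $M^c\,\mathrm{poly}(N,M,T,L)$, times a polynomial in the bit length of the features.*

**Proof.** Let $y^*(S)$ attain $\mathrm{opt}_B(S)$ for the labels $b(S)$. If $r>M/2$, then $y^*(S)\in\mathcal K$.

Otherwise, collecting $r$ distinct groups takes at most $2r$ draws in expectation. So $j_1,\dots,j_{r'}$ contain $r$ distinct groups with probability at least $1/2$. Given this event, the first $r$ distinct ones form a uniform set $S$. Apply Lemma A.3 to $y^*(S)/(B\sqrt N)$ on this event, and to zero outside it. With conditional probability at least $1-\delta$, the set $\mathcal K$ contains a point within $\epsilon\sqrt N/2$ of $y^*(S)$. Since $l$ is $N^{-1/2}$-Lipschitz,

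$$\min_{\mathcal K}l\le\mathrm{opt}_B(S)+\epsilon/2 .$$

The Hessian of $l$ has norm at most $1/(4N)$. Its product with the squared diameter of $\mathcal K$ is at most $C_0=B^2L^2r\lambda$. By Theorem 1 of Jaggi (2013), $q$ Frank–Wolfe steps leave an error of at most $4C_0/(q+2)$, even if the linear subproblem of step $t$ is solved only up to $C_0/(t+2)$. Our choice of $q$ makes this error at most $\epsilon/2$. The allowed inexactness lets us round gradients and normalizations, while the projections are rational and computed exactly.

Each step examines $O(M^c)$ sets and adds at most $c$ groups. The classifier thus uses at most $nL^2+cq\le r\lambda L^{11}$ groups. $\blacksquare$

The remaining statements use the notation of Section 3, with $o(1)$ referring to $n\to\infty$.

### Lemma A.5

*In time $\mathrm{poly}(n,a|H|^a,1/\eta)$ one can sample a table satisfying Eq. (5) that has the following property with probability $1-o(1)$. Let $z$ be any coset. Let $y$ be any linear combination of a constant and of columns $\varphi_{t,i}$ that omits at least one column for each $t\in z$. Then, for the labels $\chi_z$, the scores $y$ have loss at least $(1-\eta)\log2$ and training error at least $(1-\eta)/2$.*

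**Proof.** Draw $\lceil na|H|^a/\eta^2\rceil$ independent rows. In each row, the $\chi_z$ are independent uniform signs. The $\varphi_{t,i}$ with $i<a$ are independent and uniform on $\{1,\dots,q\}$, where $q=\lceil4|H|^a/\eta\rceil$. The entry $\varphi_{t,a}$ is determined by Eq. (5).

Consider one random row and $t\in z$. If $\varphi_{t,a}$ is omitted, the other entries for $t$ are independent of $\chi_z$. If instead $\varphi_{t,i}$ is omitted for some $i<a$, then, given the remaining ones, $\varphi_{t,a}$ is uniform on $q$ consecutive integers. Flipping $\chi_z$ shifts this range by two. Entries with $t\notin z$ are independent of all of these.

The laws of $y$ given $\chi_z=1$ and given $\chi_z=-1$ therefore differ by at most $2|H|^a/q\le\eta/2$ in total variation. Consequently, for all $w\in\mathbb R$,

$$\Pr(\chi_zy\le w)+\Pr(\chi_zy\le-w)\ge1-\eta/2 .$$

For fixed $z$, these events are halfspaces in the vector $\chi_z\cdot(1,\varphi)$, a class of VC dimension at most $a|H|^a+2$. By the Vapnik–Chervonenkis inequality and a union bound over $z$, all their frequencies in the table are within $\eta/4$ of their probabilities, with probability $1-o(1)$.

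On that event, the frequency $F(w)$ of $\chi_zy\le w$ satisfies $F(w)+F(-w)\ge1-\eta$. Taking $w=0$ bounds the training error. The loss is

$$\int_{-\infty}^\infty\frac{F(w)}{1+e^w}\,dw\ \ge\ \int_0^\infty\frac{F(w)+F(-w)}{1+e^w}\,dw\ \ge\ (1-\eta)\log2.\qquad\blacksquare$$

### Lemma A.6

*Consider balanced, efficiently samplable linear systems of constant arity $a$. Let $1\le\Lambda\le|G|$, and assume $\rho:=\lceil\log(4a/\eta)\rceil\le|G|$. Call a system a yes-instance if its value is at least $1-\eta$. Call it a no-instance if every selection of size at most $\Lambda n$ covers a random constraint with probability at most $\eta$. Put*

$$D=\Big\lceil\frac{\Lambda\,(1+\log|G|)}{\eta^2}\Big\rceil .$$

*For every $T\ge9a^2D|H|^{a-1}$, there is a reduction with $r=\rho n$, $M=n|G|$ and budget $\Lambda n$. It runs in time $\mathrm{poly}(n,|G|,T)$.*

**Proof.** Sample $Dn$ constraints. Discard a constraint if one of its variables occurs at least $8a^2D$ times in the others. Each variable occurs at most $2aD$ times in expectation, so a constraint is discarded with probability at most $1/4$.

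With probability at least $1/2$, at least half of the constraints remain. Repeat the sampling until this happens, with a cap of $n$ attempts that is reached with probability $o(1)$. This conditioning at most doubles the failure probabilities below. In the remaining list $\mathcal E$, every variable occurs at most $9a^2D$ times. The construction of Section 3.1 thus has groups of size at most $T$.

*Property (Y).* Fix an assignment $x^*$ that satisfies a random constraint with probability at least $1-\eta$. Draw $S$ uniformly and independently of $\mathcal E$ and the table. Call $u$ *missed* if $S$ contains no pair $(u,g)$. Choose $x_u$ uniformly from $\{g:(u,g)\in S\}$, or from $G$ if $u$ is missed.

The law of $S$ is invariant under translations by $G^n$, so $x$ is uniform on $G^n$. We may therefore realize the shift in Eq. (6) as $\sigma=x-x^*$.

A variable is missed with probability at most $e^{-\rho}\le\eta/(4a)$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at most $\eta n/(2a)$ variables are missed, with probability $1-o(1)$. A random constraint then contains a missed variable with probability at most $\eta$. By Hoeffding's inequality, with probability $1-o(1)$, at most a fraction $3\eta$ of the sample is violated by $x^*$ or contains a missed variable. This is at most a fraction $6\eta$ of $\mathcal E$.

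For every other $e\in\mathcal E$, the tuple $t=h_e(x)$ lies in $z_e+h_e(\sigma)$. All features $\varphi_{t,i}$ of $e$ belong to groups in $S$. Give each of them weight $B$. By Eq. (5), the scores equal $Bb_s$ on the subjects of these constraints and zero elsewhere. Hence

$$\mathrm{opt}_B(S)\le e^{-B}+6\eta\log2\le\epsilon .$$

*Property (N).* There are at most $(e|G|)^{\Lambda n}$ selections of size at most $\Lambda n$. Each covers more than a fraction $2\eta$ of the sample with probability at most $e^{-2\eta^2Dn}$. So, with probability $1-o(1)$, none covers more than a fraction $4\eta$ of $\mathcal E$.

Let a classifier use a set $\Omega$ of at most $\Lambda n$ groups. Suppose the selection $\{(u,g-\sigma_u):(u,g)\in\Omega\}$ does not cover $e$. Then, for each $t\in z_e+h_e(\sigma)$, some column $\varphi_{t,i}$ is unavailable on the subjects of $e$, and Lemma A.5 applies to them. The overall loss is at least $(1-5\eta)\log2$, and the training error is at least $(1-5\eta)/2$. $\blacksquare$

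Both theorems below use two facts about systems in which each constraint has distinct variables.

First, such a system can be balanced. If it has $n_1$ variables, replace a variable of weight $w$ by $\lceil wn_1/\eta\rceil$ copies, and let each occurrence use an independent uniform copy. Then $n\le(1+\eta)n_1/\eta$, so every weight is at most $\eta/n_1\le(1+\eta)/n$. The value is unchanged, since an assignment to the copies induces a random assignment to the originals with the same success probability.

Second, given $\Omega$, let $\omega_u=|\{g:(u,g)\in\Omega\}|$. Choosing each $x_u$ uniformly among these elements, and arbitrarily if there are none, shows that

$$\mathbb E\Big[\frac{\mathbf 1\{\Omega\text{ covers }e\}}{\prod_i\omega_{u_i}}\Big]\le\text{value},\tag{A.7}$$

where the ratio is zero for uncovered constraints.

### Theorem A.7

*There is $c_\epsilon>0$ such that NP-hard problems have reductions with budget $c_\epsilon\,r\,(T/\log T)^{1/3}$ in each of the following cases:*

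*(a) in polynomial time, for every sufficiently large constant $T$;*

*(b) in quasi-polynomial time, with $\log T\ge(\log NMT)^{2/3}$.*

**Proof.** Consider instances of size $n_0$ consisting of linear equations over $\mathbb F_2$ with three unknowns each. For every constant $\eta_0>0$, it is NP-hard to distinguish instances in which a fraction $1-\eta_0$ of the equations can be satisfied from those in which at most $7/10$ can (Håstad, 2001). Under randomized reductions, this also holds for $\eta_0=(\log n_0)^{-4}$ (Harsha et al., 2019).

In the usual two-prover game, one prover receives an equation and returns a solution of it. The other receives one of its unknowns and returns a bit. The verifier checks that they agree. In the no-case, this game has value at most $9/10$. By Raz (1998), its $\ell$-fold repetition has value at most $2^{-\gamma_0\ell}$ for an absolute constant $\gamma_0\in(0,1]$. In the yes-case, the repetition has value at least $1-\ell\eta_0$.

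Take the questions of the repeated game as variables, with values in $G=\mathbb F_2^{2\ell}$. A solution of an equation is specified by two bits, and the second prover ignores $\ell$ bits. Each check then has the form $Ax_u+A'x_{u'}=w$ in $\mathbb F_2^\ell$. Multiply it by a uniformly random $h\times\ell$ matrix. This gives a linear system with $a=2$, $H=\mathbb F_2^h$ and $\Gamma=\{(t,t):t\in H\}$.

A failed check passes after this multiplication with probability $1/|H|$. With $\ell=\lceil h/\gamma_0\rceil$, the value in the no-case is thus at most $2/|H|$. Given $\Lambda\ge1$, let $|H|$ be the least power of two that is at least $64\Lambda^2/\eta^3$, and balance the system.

If $|\Omega|\le\Lambda n$, then $\mathbb E(\omega_{u_1}+\omega_{u_2})\le4\Lambda$. So $\omega_{u_1}\omega_{u_2}\le(4\Lambda/\eta)^2$ except with probability $\eta/2$. In the no-case, Eq. (A.7) gives

$$\Pr(\Omega\text{ covers }e)\le\frac\eta2+\Big(\frac{4\Lambda}\eta\Big)^2\frac2{|H|}\le\eta .$$

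Provided $\ell\eta_0\le\eta$, Lemma A.6 applies whenever $T\ge36D|H|$. Since $D|H|=O_\epsilon(\Lambda^3\log(2\Lambda))$, we can take $\Lambda$ proportional to $(T/\log T)^{1/3}$. The budget is $\Lambda n=(\Lambda/\rho)r$, and $\rho$ depends only on $\epsilon$.

For (a), $\ell$ is constant and we take $\eta_0=\eta/\ell$. For (b), take $T=2^{\lceil\log n_0\rceil^3}$ and $\eta_0=(\log n_0)^{-4}$. Then $\ell=O(\log^3n_0)$, so $\ell\eta_0\to0$. The running time and $NMT$ are at most $\exp(O(\log^4n_0))$, which gives $\log T\ge(\log NMT)^{2/3}$ for large $n_0$. $\blacksquare$

### Theorem A.8

*There is a constant $T=T(\epsilon)$ for which an NP-hard problem has a polynomial-time reduction with $r\le\epsilon M$ and budget $(1-\epsilon)M$.*

**Proof.** We use the following theorem of Chan (2016). Let $a_0\ge3$, and let $\Gamma_0$ be a proper subgroup of $G^{a_0}$ whose uniform element has uniform, pairwise independent coordinates. Consider systems of constraints $(x_{u_1},\dots,x_{u_{a_0}})\in z$ on distinct variables, where $z$ is a coset of $\Gamma_0$. For every $\eta_0>0$, it is NP-hard to distinguish value at least $1-\eta_0$ from value at most $|\Gamma_0|/|G|^{a_0}+\eta_0$.

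Take $G=H=\mathbb F_2^g$ for a large constant $g$. Let $q$ be the least integer with $a_0:=2^q-1\ge g^2$, and set

$$\Gamma_0=\Big\{\Big(\sum_{i\in J}w_i\Big)_{\emptyset\ne J\subseteq[q]}:w\in G^q\Big\}.$$

Its coordinates are uniform and pairwise independent, and $|\Gamma_0|=e^{O(g\log g)}$. Put $\ell=\lceil\eta^{-1}\log(1/\eta)\rceil$ and $\eta_0=\min\{|G|^{-a_0},\eta/\ell\}$. Balance the system.

Consider the no-case and a selection with $|\Omega|\le(1-\epsilon)n|G|$. For a random constraint, define

$$X=\frac1{a_0}\sum_i\Big(1-\frac{\omega_{u_i}}{|G|}\Big)\in[0,1].$$

Balance gives $\mathbb EX\ge1-(1+\eta)(1-\epsilon)\ge5\eta$, so $\Pr(X\ge\eta)\ge4\eta$. Since $\prod_i\omega_{u_i}\le|G|^{a_0}e^{-a_0X}$, Eq. (A.7) yields, for large $g$,

$$\Pr(\Omega\text{ covers }e,\ X\ge\eta)\le(|\Gamma_0|+1)e^{-\eta a_0}\le\eta .$$

Thus $\Omega$ covers a random constraint with probability at most $1-3\eta$.

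Now use conjunctions of $\ell$ independent constraints. They form a balanced system with $a=\ell a_0$ and $\Gamma=\Gamma_0^\ell$. Its value is at least $1-\eta$ in the yes-case. In the no-case, $\Omega$ covers a conjunction with probability at most $(1-3\eta)^\ell\le\eta$.

Apply Lemma A.6 with $\Lambda=(1-\epsilon)|G|$. As $\rho=O_\epsilon(\log g)$, a large enough $g$ gives $r/M=\rho/2^g\le\epsilon$. The required group size depends only on $\epsilon$. $\blacksquare$
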